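# A Short Proof of the Generalization Bounds for Diagonal Adaptive Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lin (2025a) showed that training the eigenvalues of a kernel together with the output coefficients gives nearly oracle generalization error, even if the initial kernel is misaligned with the target. We give a short, self-contained proof of their theorem, with the same assumptions, stopping time, probability and rate. The main observation is that the trajectory stays bounded in a weighted $\ell^1$ norm. Entrywise concentration of the Gram matrix then keeps the interaction between components at the noise level from the start of training, so no iterative reduction of the error is needed. The argument uses only Hoeffding's inequality and one lemma on a scalar equation, and it covers the two-layer and multilayer models at once.

## 1 Introduction

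Neural networks change their features during training, and a theory based on a fixed kernel cannot describe what is gained by doing so. The diagonal adaptive kernel model of Li and Lin (2025a) isolates one such effect: the eigenfunctions are frozen, while gradient flow learns the eigenvalues. Their main theorem says that the early-stopped flow performs almost as well as an oracle that knows where the large coefficients of the regression function lie.

The difficulty is that the empirical loss couples infinitely many components. The original proof bounds this coupling through the largest error among the signal components, and the resulting bound is initially far above the noise level. The error is therefore halved repeatedly, with hitting time estimates for each round, and the growth of the noise components is tracked through all the rounds. The multilayer model requires a second version of this analysis.

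In this paper we bound the coupling by a weighted $\ell^1$ norm of the error instead. This norm does not have to decrease. It only has to stay bounded, and it does so because no component ever gets much farther from its target than it was at initialization.

### 1.1 Our Contributions

Theorems 1 and 2 below are due to Li and Lin (2025a). Our contribution is their proof.

*A single perturbation level.* We show that the perturbation of the $k$-th component is $O(\sqrt{\ln(nk)/n})$ throughout training. This is done before any convergence is proved, which removes the halving iteration. It also removes the need for vector-valued concentration inequalities.

*A single scalar lemma for all depths.* Once the perturbation level is fixed, each component needs to be followed only from its initialization. A sign argument, Grönwall's inequality and a logistic inequality then suffice (Lemma 3).

### 1.2 Related Works

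*Adaptive kernels.* Li and Lin (2024) analyzed the same flow in the sequence model, where the components are uncoupled. The closest work is its extension to regression, Li and Lin (2025a), which contains the only earlier proof of Theorems 1 and 2 that we know. From it we retain the reduction to perturbed scalar equations and the use of an exit time. Part (i) of Lemma 3 is their perturbation bound, and part (ii) is a variant of their error control lemma. Huang et al. (2025) and Li and Lin (2025b) later studied how well the learned eigenvalues align with the signal.

*Over-parameterization as implicit regularization.* Componentwise analysis of early stopping in sparse regression was developed by Vaškevičius et al. (2019) and Zhao et al. (2022); the halving scheme goes back to the former. The conservation laws and the logistic equation used below are familiar from linear networks (Saxe et al., 2014). Another approach views the two-layer flow as mirror descent and bounds the risk over $\ell^1$ balls at an optimally chosen time (Vaškevičius et al., 2020; Wegel et al., 2025). Those bounds do not give the signal-dependent rates considered here.

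*Entrywise control of the Gram matrix.* Pairing an entrywise deviation bound with an $\ell^1$ norm is a standard device in the theory of the Lasso (see, e.g., van de Geer and Bühlmann, 2009). Wu and Rebeschini (2021) use an inequality of this kind for the off-support part of a mirror descent trajectory. We apply it to the whole error vector.

### 1.3 Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. All constants, and the threshold implicit in "$n$ large", depend only on $\sigma$, the constants in Assumptions 1 and 2, the parameters $s,A,D$ of the theorems, and the constants in the choice of $b_0$. In particular, they do not depend on the index $k$, the time or the sample. We write $\ln^+u=\max(\ln u,0)$ and, for a sequence $v$,
$$\|v\|_*=\sum_{j\ge1}\sqrt{1+\ln j}\;|v_j| .$$

## 2 Diagonal Adaptive Kernel Regression

We observe $n$ independent copies $(x_i,y_i)$ of a pair satisfying $y=f^*(x)+\varepsilon$. Here $x\sim\mu$, the function $f^*(x)=\mathbb E[y\mid x]$ is the regression function, and $\varepsilon$ is $\sigma^2$-sub-Gaussian. The initial kernel is $\sum_j\lambda_je_j(x)e_j(x')$, where $(e_j)_{j\ge1}$ is an orthonormal basis of $L^2=L^2(\mu)$. The two-layer model and its empirical loss are
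$$f=\sum_{j\ge1}a_j\beta_je_j,\qquad \mathcal L_n=\frac1{2n}\sum_{i=1}^n\big(y_i-f(x_i)\big)^2 .$$
Let $f_t$ be the predictor at time $t$ under the gradient flow
$$\dot a=-\nabla_a\mathcal L_n,\quad a_j(0)=\lambda_j^{1/2};\qquad \dot\beta=-\nabla_\beta\mathcal L_n,\quad \beta_j(0)=0. \tag{1}$$

**Assumption 1.** We have $\|e_j\|_\infty\le C_{\rm eigf}$ and $c_{\rm eig}j^{-\gamma}\le\lambda_j\le C_{\rm eig}j^{-\gamma}$ for all $j$, where $\gamma>1$ and the other constants are positive.

Expand $f^*=\sum_j\theta_j^*e_j$, and for $\delta>0$ set
$$J_{\rm sig}(\delta)=\{j:|\theta_j^*|\ge\delta\},\qquad \Phi(\delta)=|J_{\rm sig}(\delta)|,\qquad \Psi(\delta)=\sum_{j\notin J_{\rm sig}(\delta)}(\theta_j^*)^2 .$$

**Assumption 2.** For some $\kappa\ge1$ and $s_0,B_\infty,B_{\rm spn},B_{\rm sig}>0$, and for all $\delta>0$,
$$\sup_j|\theta_j^*|\le B_\infty,\qquad \max J_{\rm sig}(\delta)\le B_{\rm spn}\delta^{-\kappa},\qquad \Phi(\delta)\le B_{\rm sig}\delta^{-(1-s_0)} .$$

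Throughout, $A_0=2\gamma\kappa+4$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $s>0$ and $A\ge A_0$. For $n$ large, with probability at least $1-9/n^2$, every $t\in[A_0\sqrt n,A\sqrt n]$ satisfies*
$$\|f^*-f_t\|_{L^2}^2\lesssim\frac1n\Big[\Phi\big(n^{-1/2}\sqrt{\ln n}\big)\ln n+n^{\frac{1+s}{2\gamma}}\Big]+\Psi\big(n^{-1/2}\ln n\big). \tag{2}$$

### 2.1 Deeper Over-parameterization

With $D>0$ extra layers, the model is $f=\sum_ja_jb_j^D\beta_je_j$. The flow (1) is supplemented by $\dot b=-\nabla_b\mathcal L_n$, with $b_j(0)=b_0>0$ for all $j$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $s>0$ and $A\ge A_0$, and take $b_0\asymp n^{-\frac1{2(D+2)}}$. For $n$ large, with probability at least $1-9/n^2$, every $t$ with $b_0^Dt\in[A_0\sqrt n,A\sqrt n]$ satisfies*
$$\|f^*-f_t\|_{L^2}^2\lesssim\frac1n\Big[\Phi\big(n^{-1/2}\sqrt{\ln n}\big)\ln n+n^{\frac{1+s}{(D+2)\gamma}}\Big]+\Psi\big(n^{-1/2}\ln n\big). \tag{3}$$
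*These stopping times are of order $n^{\frac{D+1}{D+2}}$.*

### 2.2 Discussions

#### 2.2.1 Choice of the Stopping Time

Li and Lin state Theorem 1 for a choice of $t\asymp\sqrt n$. They prove it for $\underline C\sqrt n\le t\le\bar C\sqrt n$ with $\underline C$ sufficiently large, and similarly for Theorem 2. Our statements are the same, with the lower constant made explicit.

Some lower constant is necessary, as the following example shows; it is not used elsewhere. Let $D=0$, $\lambda_k=k^{-4}$ and $\nu=n^{-1/2}\ln n$. Set $\theta_k^*=\nu$ for $n^{1/4}<k\le2n^{1/4}$, and $\theta_k^*=0$ otherwise. Assumption 2 holds uniformly in $n$ with $\kappa=1$ and $s_0=1/3$. By Section 3.3.1, with high probability Lemma 3(ii) applies to the nonzero components with $\delta=\nu$. For $t\le\sqrt n/8$ it gives $|\theta_k(t)|\le4\lambda_ke^{4\nu t}\le4n^{-1/2}$. The squared error is then $\gtrsim n^{-3/4}\ln^2n$, while the right side of (2) with $s=1$ is $O(n^{-3/4}\ln n)$.

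#### 2.2.2 Comparison with Previous Works

Our argument differs from that of Li and Lin (2025a) in four respects.

- **Concentration.** Their proof uses four estimates adapted to a partition of the components, two of them for Hilbert space valued sums. We use scalar Hoeffding bounds and a union bound.
- **Coupling.** Their $O(\ln n)$ rounds of shrinkage, and the integration of the perturbation over those rounds, are replaced by summing the single inequality (11).
- **Scalar dynamics.** Each of their rounds restarts a component from an unknown position, possibly with the wrong sign or beyond its target. This takes ten lemmas and corollaries. We never restart, and need only Lemma 3.
- **Depth.** They repeat the analysis for $D>0$. Here $D$ is a parameter of one proof.

## 3 Proofs

We prove Theorem 2 for every $D\ge0$. Theorem 1 is the case $D=0$: the parameter $b$ then has no effect, and we may put $b_0=n^{-1/4}$.

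Section 3.1 writes the flow as a family of perturbed scalar equations. Section 3.2 shows that the perturbations are small while $\|\theta-\theta^*\|_*$ is bounded. Section 3.3 shows the converse, closes the loop by continuity, and deduces the theorems. The scalar lemma is proved in Section 3.4.

### 3.1 Explicit Form of the Gradient Flow

Writing $|\theta_j^*|=\int_0^{B_\infty}\mathbf 1\{j\in J_{\rm sig}(\delta)\}\,d\delta$ and using Assumption 2, we get
$$\|\theta^*\|_*\le B:=\int_0^{B_\infty}B_{\rm sig}\,\delta^{s_0-1}\sqrt{1+\ln^+(B_{\rm spn}\delta^{-\kappa})}\;d\delta<\infty. \tag{4}$$
In particular, the series for $f^*$ converges uniformly. Put
$$\theta_k=a_kb_k^D\beta_k,\qquad \hat\Sigma_{kj}=\frac1n\sum_{i=1}^ne_k(x_i)e_j(x_i),\qquad r_k=\frac1n\sum_{i=1}^n\varepsilon_ie_k(x_i),$$
and let $I$ be the identity matrix. Then
$$-\frac{\partial\mathcal L_n}{\partial\theta_k}=\theta_k^*-\theta_k+h_k,\qquad h_k:=r_k+\sum_{j\ge1}(\hat\Sigma_{kj}-I_{kj})(\theta_j^*-\theta_j). \tag{5}$$
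The flow exists for all time, and $t\mapsto\theta(t)$ is continuous in $\ell^1$ (Appendix A.2). Since $\hat\Sigma$ has bounded entries, $t\mapsto h(t)$ is continuous in $\ell^\infty$.

By the chain rule, the $k$-th component solves the following system with $(\lambda,z,h)=(\lambda_k,\theta_k^*,h_k)$:
$$\begin{gathered}\dot a=b^D\beta\,g,\qquad \dot b=Dab^{D-1}\beta\,g,\qquad \dot\beta=ab^Dg,\\ g=z-\theta+h,\qquad \theta=ab^D\beta,\qquad (a,b,\beta)(0)=(\lambda^{1/2},b_0,0).\end{gathered} \tag{6}$$
The next lemma contains everything we need about this system.

**Lemma 3.** *Consider (6) with a continuous perturbation satisfying $|h|\le\delta$ on $[0,\tau]$, where $\delta\ge b_0^{D+2}$. Let $C_D=4(1+2D)^{D/2}$. The following hold for $t\in[0,\tau]$.*

*(i) For every $z$, we have $|\theta(t)-z|\le\max(|z|,\delta)$.*

*(ii) If $|z|\le\delta$, then*
$$|\theta(t)|\le C_D\,\delta\,\min\big\{1,\lambda\delta^{-\frac2{D+2}}\big\}\exp\big(C_D\,\delta^{\frac{2D+2}{D+2}}\,t\big).$$

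*(iii) If $|z|\ge2\delta$, then*
$$|\theta(t)-z|\le\delta+|z|\Big(1+\frac{|z|}{\lambda b_0^D}\Big)\exp\big(-b_0^D|z|\,t/4\big).$$

### 3.2 Concentrations

**Lemma 4.** *There is a constant $C_0\ge1$ such that, for $n\ge3$, with probability at least $1-9/n^2$,*
$$|h_k(t)|\le C_0\sqrt{\frac{\ln(nk)}n}\,\big(1+\|\theta(t)-\theta^*\|_*\big)\qquad\text{for all }k\ge1,\ t\ge0. \tag{7}$$

*Proof.* The variables $\varepsilon e_k(x)$ and $e_k(x)e_j(x)$ have means $0$ and $I_{kj}$. By Assumption 1 they are sub-Gaussian, uniformly in $k$ and $j$. For a large enough $C_0$, Hoeffding's inequality (Appendix A.1) shows that the bounds
$$|r_k|\le C_0\sqrt{\frac{\ln(nk)}n},\qquad |\hat\Sigma_{kj}-I_{kj}|\le C_0\sqrt{\frac{\ln(nkj)}n}$$
fail with probability at most $2(nk)^{-2}$ and $2(nkj)^{-2}$, respectively. Summed over all indices, these probabilities total less than $9/n^2$. Now insert the bounds in (5) and use $\ln(nkj)\le(1+\ln j)\ln(nk)$. ∎

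### 3.3 Proof of Theorems 1 and 2

We work on the event (7), so the rest of the argument is deterministic. Fix a constant $M\ge2C_0(B+2)$ with $b_0^{D+2}\le Mn^{-1/2}$, and put
$$\delta_k=M\sqrt{\frac{\ln(nk)}n},\qquad T=\frac{A\sqrt n}{b_0^D}\asymp n^{\frac{D+1}{D+2}},\qquad N=n^{\frac1{(D+2)\gamma}}. \tag{8}$$
Thus $\delta_k\ge\max(n^{-1/2},b_0^{D+2})$ and $1\le N\le n^{1/(2\gamma)}$. Fix also $\eta>0$ with
$$3\eta\le\min\Big\{\frac{\gamma-1}{2\gamma},\ \frac s{(D+2)\gamma}\Big\}. \tag{9}$$

#### 3.3.1 Bounding the Noise

We claim that $|h_k(t)|\le\delta_k$ for all $k$ and all $t\le T$. The function $H(t)=\sup_k|h_k(t)|/\delta_k$ is continuous, because $h$ is continuous in $\ell^\infty$ and $\delta_k\ge n^{-1/2}$. By (4) and (7), $H(0)\le1/2$. Let $\tau$ be the largest time in $[0,T]$ such that $H\le1$ on $[0,\tau]$. On this interval, Lemma 3 applies to each component $k$ with $\delta=\delta_k$.

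Let $t\le\tau$, and suppose first that $|\theta_k^*|\le\delta_k$. By (8),
$$\lambda_k\delta_k^{-\frac2{D+2}}\lesssim(N/k)^\gamma,\qquad \delta_k^{\frac{2D+2}{D+2}}\,T\lesssim\big(\ln(nk)\big)^{\frac{D+1}{D+2}}.$$
For any fixed $C$, we have $\sqrt u\,\exp\big(Cu^{\frac{D+1}{D+2}}\big)\lesssim e^{\eta u}$ on $u\ge0$. Taking $u=\ln(nk)$, we obtain from Lemma 3(ii)
$$|\theta_k(t)|\le\xi_k:=C_1n^{-1/2}(nk)^\eta\min\{1,(N/k)^\gamma\} \tag{10}$$
for a constant $C_1$. If instead $|\theta_k^*|>\delta_k$, then Lemma 3(i) gives $|\theta_k(t)-\theta_k^*|\le|\theta_k^*|$. Defining $\xi_k$ by the same formula for every $k$, we have in both cases
$$|\theta_k(t)-\theta_k^*|\le|\theta_k^*|+\xi_k\qquad(k\ge1,\ t\le\tau). \tag{11}$$

The sequence $\xi$ is small. Since $2\eta<\gamma-1$, splitting the sum at $k=N$ gives
$$\sum_{k\ge1}k^{2\eta}\min\{1,(N/k)^\gamma\}\lesssim N^{1+2\eta}\le n^\eta N.$$
Together with $\sqrt{1+\ln k}\lesssim k^\eta$ and (9), this yields
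$$\|\xi\|_*\lesssim n^{2\eta-\frac12}N\le n^{-\eta},\qquad \|\xi\|_2^2\lesssim n^{3\eta-1}N\le n^{-1+\frac{1+s}{(D+2)\gamma}}. \tag{12}$$

For $n$ large, (4), (11) and (12) give $\|\theta(\tau)-\theta^*\|_*\le B+1$. Then (7) gives $H(\tau)\le C_0(B+2)/M\le1/2$. By the continuity of $H$ and the maximality of $\tau$, we must have $\tau=T$. This proves the claim, and (11) holds on all of $[0,T]$.

#### 3.3.2 Generalization Error

Let $b_0^Dt\in[A_0\sqrt n,A\sqrt n]$ and $\nu=n^{-1/2}\ln n$. Every $k\in J_{\rm sig}(\nu)$ satisfies $k\le B_{\rm spn}n^{\kappa/2}$ and $\nu\le|\theta_k^*|\le B_\infty$. Hence
$$\delta_k\lesssim\sqrt{\frac{\ln n}n},\qquad \lambda_kb_0^D\gtrsim n^{-\frac{\gamma\kappa+1}2},\qquad \exp\big(-b_0^D|\theta_k^*|\,t/4\big)\le n^{-A_0/4}=n^{-\frac{\gamma\kappa}2-1}.$$
In particular, $2\delta_k\le\nu$ for $n$ large, and Lemma 3(iii) gives
$$|\theta_k(t)-\theta_k^*|\lesssim\delta_k+n^{-1/2}\lesssim\sqrt{\frac{\ln n}n}.$$
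For $k\notin J_{\rm sig}(\nu)$ we use (11). By Parseval's identity,
$$\|f^*-f_t\|_{L^2}^2=\sum_{k\ge1}\big(\theta_k(t)-\theta_k^*\big)^2\lesssim\Phi(\nu)\frac{\ln n}n+\Psi(\nu)+\|\xi\|_2^2 .$$
Since $\Phi(\nu)\le\Phi(n^{-1/2}\sqrt{\ln n})$, the second bound in (12) gives (3). The case $D=0$ is (2). ∎

### 3.4 One-dimensional Dynamics

*Proof of Lemma 3.* By (6), both $a^2$ and $\beta^2$ have derivative $2\theta g$, and $b^2$ has derivative $2D\theta g$. Therefore
$$a^2=\lambda+\beta^2,\qquad b^2=b_0^2+D\beta^2. \tag{13}$$
By continuity, $a\ge\max(\lambda^{1/2},|\beta|)$ and $b\ge b_0$. It follows that $b^D\beta^2\le|\theta|\le b^Da^2$. With $\alpha=\lambda b_0^D$, the product rule gives $\dot\theta=wg$, where
$$w=(b^D\beta)^2+(Dab^{D-1}\beta)^2+(ab^D)^2\ \ge\ b_0^D\cdot b^Da^2\ \ge\ \tfrac12\,b_0^D(\alpha+|\theta|). \tag{14}$$

*Part (i).* Whenever $|\theta-z|>\delta$, the derivative $\dot\theta=wg$ has the sign of $z-\theta$. So $\max(|\theta-z|,\delta)$ is nonincreasing, and its initial value is $\max(|z|,\delta)$.

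*Part (ii).* By (i), $|\theta-z|\le\delta$, so $|\theta|\le2\delta$ and $|g|\le2\delta$. Let $R=\delta^{1/(D+2)}\ge b_0$. If $b\ge R$, then $\beta^2\le|\theta|/b^D\le2R^2$, and (13) gives $b^2\le(1+2D)R^2$. The last bound is trivial if $b<R$. Hence at all times
$$b^D\le m:=\tfrac14C_D\,\delta^{\frac D{D+2}}.$$
Now $\dot a=b^D\beta g\le2m\delta\,a$, so Grönwall's inequality gives
$$|\theta(t)|\le m\,a(t)^2\le m\lambda\,e^{4m\delta t}.$$
Combining this with $|\theta|\le2\delta$ proves (ii).

*Part (iii).* The system is unchanged if $z$, $h$ and $\beta$ all change sign, so assume $z\ge2\delta$. Let $\zeta=z-\delta\ge z/2$. If $\theta$ has reached $\zeta$ by time $t$, then $|\theta(t)-z|\le\delta$ by the monotonicity shown in (i). Otherwise $g\ge\zeta-\theta>0$ on $[0,t]$, so $0\le\theta<\zeta$ there. By (14),
$$\frac d{dt}\ln\frac{\alpha+\theta}{\zeta-\theta}=\frac{(\alpha+\zeta)\,wg}{(\alpha+\theta)(\zeta-\theta)}\ge\frac{b_0^D\zeta}2\ge\frac{b_0^Dz}4 .$$
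Integrating from $\theta(0)=0$, we obtain
$$0<\zeta-\theta(t)\le\zeta\Big(1+\frac{\theta(t)}\alpha\Big)e^{-b_0^Dzt/4}\le z\Big(1+\frac z\alpha\Big)e^{-b_0^Dzt/4}.$$
Since $z-\theta=\delta+(\zeta-\theta)$, this proves (iii). ∎

## Appendix A. Auxiliary Results

### A.1 Concentration Inequalities

We use Hoeffding's inequality in the following form (Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8). There is an absolute constant $c>0$ such that, if $X_1,\dots,X_n$ are i.i.d. with $\mathbb E\exp(X_1^2/K^2)\le2$, then for all $u\ge0$,
$$\mathbb P\Big\{\Big|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big|\ge u\Big\}\le2\exp\big(-cnu^2/K^2\big).$$

### A.2 Existence of the Gradient Flow

Regard $p=(a,b-b_0\mathbf 1,\beta)$ as a point of the Hilbert space $(\ell^2)^3$. The initial point lies in this space because $\sum_j\lambda_j<\infty$. On the open set $U=\{\inf_jb_j>0\}$, the map $p\mapsto\theta\in\ell^1$ is smooth, since componentwise multiplication $\ell^2\times\ell^\infty\times\ell^2\to\ell^1$ is bounded. By Assumption 1, $\mathcal L_n$ is then smooth on $U$. Its gradient flow thus has a unique maximal solution on some interval $[0,t_*)$, and $\theta(t)$ is continuous in $\ell^1$.

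Along the flow, $\frac d{dt}\mathcal L_n=-\|\dot p\|^2$ and $\mathcal L_n\ge0$, so $\int_0^{t_*}\|\dot p\|^2\,dt<\infty$. If $t_*$ were finite, $p(t)$ would converge as $t\uparrow t_*$ by the Cauchy–Schwarz inequality. The limit would lie in $U$, because (13) gives $b_j\ge b_0$ for as long as the solution exists. The solution could then be continued, so $t_*=\infty$.
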